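# Existence of Lyapunov Functions of Dimension-Free Degree at a Simple Zero Eigenvalue, and the Worst-Case Cost of Making Them Partially Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the degree of local Lyapunov Functions (LFs) for locally asymptotically stable polynomial Ordinary Differential Equations (ODEs) of degree $d\ge2$ in $n\ge3$ variables. The linearization is assumed to have a simple zero eigenvalue, with all other eigenvalues in the open left half plane. We show that an explicit polynomial of degree at most $4d-1$ is always a LF, whatever the dimension and however degenerate the equilibrium. In contrast, the worst-case degree of a partially quadratic LF lies between $d^n/4$ and $(d^n+3)/2$, and is within one of the upper value when $d$ is odd. For $d\ge3$ the worst-case degree of a local Sum-of-Squares (SOS) certificate is of order $nd$. No dimension-free bound holds if the zero eigenvalue is replaced by an imaginary pair.

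## I. Introduction

Models of populations, epidemics and power networks acquire a zero eigenvalue when a parameter reaches a threshold. Linearization then says nothing about stability, and one looks instead for a Lyapunov Function (LF). For polynomial models this search is usually carried out by Sum-of-Squares (SOS) programming, whose cost is governed by the dimension and by the degree of the LF.

To reduce this cost, Jones and Peet [1] proposed partially quadratic LFs,
$$V(x,y)=J(x)+y^\top H(x)+y^\top Qy,\tag{1}$$
where $x$ and $y$ are the center and stable variables. They showed that when $x$ is scalar, local asymptotic stability is equivalent to the existence of a $C^1$ LF of this form. At a fixed degree, (1) has far fewer coefficients than a general polynomial. This paper asks whether the degree can be held fixed: when $x$ is scalar, what degree does a partially quadratic LF need, and what degree does an unrestricted LF need?

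The case of one zero eigenvalue goes back to Lyapunov [2]. Stability is decided by the first nonzero term, $ax^\mu$, of a scalar power series. Fu and Abed [3] gave explicit LFs when the cubic term decides. The constructions known to us for general $\mu$, including the recent planar one in [4], use Taylor expansions whose length grows with $\mu$. For a vector field of degree $d$ in $n$ variables, $\mu$ can be as large as $d^n$.

Degree bounds on a prescribed ball are known under exponential stability [5], [6], which fails here. For general asymptotically stable ODEs no bound in terms of $n$ and $d$ exists [7], and even a planar ODE may have no local polynomial LF [8], [9].

The main contribution of this paper is the following set of worst-case bounds. They concern locally asymptotically stable ODEs with one center variable, with $n\ge3$ and $d\ge2$.

| Local certificate | Lower bound on degree | Upper bound on degree |
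|---|---|---|
| Polynomial LF | $d+1$ | $4d-1$ |
| Polynomial LF with SOS proof | $(n-1)(d-2)/3$ | $Cnd$ |
| Partially quadratic polynomial LF | $d^n/4$, and $(d^n+1)/2$ for odd $d$ | $(d^n+3)/2$ |

Here $C$ is an absolute constant. The first upper bound comes from a closed formula that involves neither $\mu$ nor the center manifold. For fixed $d$, polynomially many coefficients therefore always suffice, whereas the form (1) can require exponential degree. We also show that bounded degree can require a positive fraction of all variables to appear non-quadratically, in any linear coordinates.

Several ingredients are borrowed. Our formula is a relative of Krasovskii's function $f^\top Pf$ [10]. It uses the fact that higher time derivatives nearly vanish on a slow manifold, which underlies the zero-derivative principle [11]. A different use of higher derivatives in Lyapunov theory appears in [12]. Chains of powers, as in our lower bounds, are standard extremal examples in effective algebraic geometry [13]. The SOS upper bound uses the Bezoutian of a complete intersection [14].

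## II. Notation

We write $|\cdot|$ for the Euclidean norm and $Lp=\nabla p^\top f$ for the derivative of $p$ along a vector field $f$, applied componentwise to vectors. Subscripts $x$ and $y$ denote partial gradients or Jacobians. All asymptotic notation refers to the limit $z\to0$ of the state, with constants that may depend on $f$ and $V$. In particular, $o(E)$ denotes a function bounded by $\epsilon(z)E(z)$ with $\epsilon(z)\to0$. A polynomial is SOS if it is a sum of squares of real polynomials. We write $M\succ0$ if the symmetric matrix $M$ is positive definite.

## III. ODEs with a Simple Zero Eigenvalue

*a) Lyapunov functions.* A LF for $\dot z=f(z)$ is a $C^1$ function with $V(0)=0$ such that $V>0$ and $LV<0$ on a punctured ball about the origin. Its existence implies local asymptotic stability. If only $LV\le0$ is required, we call $V$ a *weak* LF. All of our lower bounds hold for weak LFs.

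*b) The class of ODEs.* Let $n=m+1\ge2$ and $z=(x,y)\in\mathbb R\times\mathbb R^m$. After a linear change of coordinates, the ODEs of interest take the form
$$\dot x=g(z),\qquad \dot y=F(z),\qquad Df(0)=\begin{bmatrix}0&0\\0&A\end{bmatrix},\tag{2}$$
where $f=(g,F)$ is analytic, $f(0)=0$, and all eigenvalues of $A$ have negative real part. Let $P\succ0$ solve
$$A^\top P+PA=-I.\tag{3}$$
For $d\ge2$, let $\mathcal F_{n,d}$ be the set of polynomial vector fields of the form (2) that have degree at most $d$ and are locally asymptotically stable.

*c) The order of degeneracy.* Near the origin, the set $F=0$ is an analytic curve $c(x)=(x,\varphi(x))$ with $\varphi=O(x^2)$. For analytic $p$, let $\operatorname{ord}p$ be the order of vanishing of $p(c(x))$ at $x=0$. For a vector we take the least order of a component.

Put $\mu=\operatorname{ord}g\ge2$. If $\mu=\infty$, then $c$ consists of equilibria and the origin is not asymptotically stable. Otherwise we write
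$$\gamma(x):=g(c(x))=ax^\mu+O(|x|^{\mu+1}),\quad a\ne0,\qquad \nu:=\frac{\mu+1}{2}.\tag{4}$$
The next lemma is classical.

**Lemma 1.** Suppose $\mu<\infty$, and let $y=\eta(x)$ be a center manifold of class $C^r$, $r\ge2$. The reduced vector field $\rho(x)=g(x,\eta(x))$ equals $ax^\mu+O(|x|^{\mu+1})$. Hence (2) is locally asymptotically stable if and only if $\mu$ is odd and $a<0$. If $f$ is polynomial of degree at most $d$, then $\mu\le d^n$.

*Proof.* Invariance gives $F(x,\eta)=\eta'\rho$. Since $A$ is invertible, $\eta-\varphi=O(|x||\rho|)$, and so $\rho-\gamma=O(|x||\rho|)$. This gives the expansion of $\rho$. The stability criterion follows from Thm. 5 in the Appendix.

The local algebra of $f$ at the origin is $\mathbb R[[x]]/(\gamma)$. Thus the origin is an isolated complex zero of multiplicity $\mu$. By Bézout's inequality [16], an isolated zero of $n$ polynomials of degree at most $d$ in $n$ variables has multiplicity at most $d^n$. ∎

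We will repeatedly use the following consequence of Young's inequality:
$$|x|^s|w|=o\big(|x|^t+|w|^2\big)\quad\text{whenever }2s>t.\tag{5}$$

## IV. Converse LFs of Dimension-Free Degree

The LF in [1] measures the distance to the center manifold by $y-\eta(x)$. We use a time derivative of $y$ instead. Each differentiation raises the degree by at most $d-1$, but gains $\mu-1$ orders of vanishing on the center manifold. The accuracy therefore adapts to the degeneracy.

**Lemma 2.** Suppose $\mu<\infty$ and $j\in\{2,3\}$. Let $w=L^jy$ and $N_j=j(\mu-1)+2$. Then $(x,w)$ are local coordinates at the origin, and
$$\begin{aligned}
Lw&=Aw+O(|x|^{N_j})+o(|w|),\\
g&=(a+o(1))x^\mu+o(|w|),\\
Lg&=(\mu a^2+o(1))x^{2\mu-1}+o(|w|).
\end{aligned}\tag{6}$$

*Proof.* The linear part of $L^iy$ is $A^iy$, which proves the first claim. The linear parts of $g$ and $Lg$ vanish.

Take a center manifold $\eta$ of class $C^{\mu+4}$. By Lem. 1 and Taylor's theorem, $\rho^{(l)}=O(|x|^{\mu-l})$ and $\eta^{(l)}=O(|x|^{2-l})$ for $0\le l\le4$. By invariance, the restriction of $L^iy$ to the manifold is $(\rho\,\partial_x)^i\eta$. This is a sum of products of $i$ factors $\rho$ and one factor $\eta$, carrying $i$ derivatives in total. It is therefore $O(|x|^{i(\mu-1)+2})$ for $i\le4$.

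Let $u=y-\eta(x)$. Every $C^1$ function satisfies $p(z)=p(x,\eta(x))+p_y(0)^\top u+o(|u|)$. Consequently
$$L^iy=A^iu+O(|x|^{i(\mu-1)+2})+o(|u|),\qquad g=\rho+o(|u|),\qquad Lg=\rho\rho'+o(|u|).$$
The case $i=j$ gives $|u|=O(|w|+|x|^{N_j})$. Comparing the cases $i=j$ and $i=j+1$ gives the first line of (6). The other two lines follow because $N_j\ge2\mu$. ∎

**Theorem 1 (Explicit converse LFs).** Consider an analytic ODE (2), let $P$ solve (3), and define
$$V_1=g^4+(L^3y)^\top P(L^3y),\qquad V_2=-xg^3+\varepsilon\,(L^2y)^\top P(L^2y).\tag{7}$$
The following are equivalent:

1. The ODE is locally asymptotically stable.
2. $V_1$ is a LF.
3. $V_2$ is a LF for every sufficiently small $\varepsilon>0$.

In particular, every $f\in\mathcal F_{n,d}$ has a polynomial LF of degree at most $\max\{3d+1,4d-2\}\le4d-1$.

*Proof.* Each of 2 and 3 implies 1. Assume 1, so that $\mu\ge3$ is odd and $a<0$.

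For $V_1$, let $w=L^3y$. By (3) and (6),
$$\begin{aligned}
L(w^\top Pw)&=-|w|^2+O(|x|^{3\mu-1}|w|)+o(|w|^2),\\
L(g^4)=4g^3Lg&=(4\mu a^5+o(1))x^{5\mu-1}+O(|x|^{3\mu}|w|)+o(|w|^2).
\end{aligned}$$
Since $2(3\mu-1)>5\mu-1$, Eq. (5) yields
$$LV_1=4\mu a^5x^{5\mu-1}-|w|^2+o\big(|x|^{5\mu-1}+|w|^2\big).$$
This is negative on a punctured ball, because $5\mu-1$ is even and $a<0$. Moreover $V_1\ge0$, and $V_1=0$ forces $w=0$ and $g=0$. Near the origin, (6) then gives $x=0$. Thus $V_1$ is a LF.

For $V_2$, let $w=L^2y$, so that $N_2=2\mu$. By (3) and (6) there is $K>0$, independent of $\varepsilon$, such that near the origin
$$L(w^\top Pw)\le-\tfrac12|w|^2+Kx^{4\mu}.$$
Using $L(xg^3)=g^4+3xg^2Lg$, we also obtain from (6)
$$\begin{aligned}
-xg^3&=(|a|^3+o(1))x^{3\mu+1}+O(|x|^{2\mu+1}|w|)+o(|w|^2),\\
L(-xg^3)&=-\big((3\mu+1)a^4+o(1)\big)x^{4\mu}+O(|x|^{2\mu+1}|w|)+o(|w|^2).
\end{aligned}$$
The exponents $3\mu+1$ and $4\mu$ are even and smaller than $2(2\mu+1)$, so (5) absorbs both mixed terms. Hence, for each fixed $\varepsilon>0$ with $\varepsilon K<(3\mu+1)a^4$, we have $V_2>0$ and $LV_2<0$ on a punctured ball.

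The degree bound follows from $\deg L^2y\le2d-1$. ∎

*An illustrative example.* For the ODE $\dot x=-xy$, $\dot y=-y+x^2-2y^2$ considered in [1], Thm. 1 gives $V_1=x^4y^4+\frac12w^2$ with $w=L^3y$. On the center manifold $y=x^2$, the successive time derivatives of $y$ are $-2x^4$, $8x^6$ and $-48x^8$. The leading part of $LV_1$ is $-12x^{14}-w^2$. The manifold explains why the formula works, but is not needed to write it down.

The restriction to one center variable cannot be dropped. A double zero eigenvalue can exclude polynomial LFs altogether [8], [9]. We now show that a single imaginary pair can force exponential degree.

**Proposition 1.** For each $n\ge3$ there is a locally asymptotically stable quadratic vector field on $\mathbb R^n$, with eigenvalues $\pm\mathrm i,-1,\dots,-1$, all of whose polynomial weak LFs have degree at least $2^{n-2}-1$.

*Proof.* Let $K=x_1-y_{n-2}$ and $N=2^{n-2}$, and consider
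$$\begin{aligned}
\dot x_1&=-x_2+Kx_1,&\dot y_1&=-y_1+x_1^2+x_2^2+2Ky_1,\\
\dot x_2&=x_1+Kx_2,&\dot y_i&=-y_i+y_{i-1}^2+2^iKy_i\quad(2\le i\le n-2).
\end{aligned}\tag{8}$$
In polar coordinates for $(x_1,x_2)$, the surface $y_i=r^{2^i}$ is invariant and is a center manifold. On it, $\dot\theta=1$ and $\dot r=r^2\cos\theta-r^{N+1}$. The function $I=r/(1+r\sin\theta)$ satisfies $\dot I=-I^2r^{N-1}$, so Thm. 5 gives local asymptotic stability.

Restrict a polynomial weak LF to this surface and expand it as $V=\sum_{j\ge l}u_j(\theta)I^j$, where $l\ge1$ and $u_l\not\equiv0$. Then
$$LV=\sum_{j\ge l}u_j'(\theta)I^j+O(I^{l+N}).$$
Suppose that some $u_j$ with $j<l+N$ is nonconstant, and take the least such $j$. By periodicity $u_j'>0$ at some angle. At that angle $LV>0$ for small $I>0$, a contradiction. So $u_l,\dots,u_{l+N-1}$ are constants.

Expanding in $r$, the coefficient of $r^{l+N-1}$ in $V$ is therefore a polynomial in $\sin\theta$ with nonzero leading term $u_l\binom{-l}{N-1}\sin^{N-1}\theta$. On the other hand, the $y_i$ do not depend on $\theta$, so this coefficient is a trigonometric polynomial of degree at most $\deg V$. Hence $\deg V\ge N-1$. ∎

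## V. The Degree of Converse Partially Quadratic LFs

*a) An upper bound.* Let $f\in\mathcal F_{n,d}$, so that $\nu\ge2$ is an integer. Put
$$v=y-\varphi(x),\qquad E=x^{2\nu}+|v|^2.$$
The next lemma is a form of Lyapunov's construction [2] that records how much error it tolerates.

**Lemma 3.** There is an analytic $\mathbb R^m$-valued function $\sigma(x)=O(x^2)$ with the following property. Suppose
$$V=x^2+\alpha(x)+(\sigma(x)+\beta(x))^\top v+v^\top\Pi(z)v,\tag{9}$$
where $\alpha=O(|x|^{\nu+2})$, $\beta=O(|x|^{\nu+1})$ and $\Pi=\Pi^\top$ are analytic, and $\Pi(0)=P$. Then $V$ is a LF with quadratic part $x^2+y^\top Py$, and
$$LV=2ax^{2\nu}-|v|^2+o(E).\tag{10}$$

*Proof.* In the coordinates $(x,v)$ the ODE reads
$$\dot x=\gamma+b(x)^\top v+O(|v|^2),\qquad \dot v=B(x)v-\varphi'\gamma+O(|v|^2),$$
with $b(0)=0$, $B(0)=A$ and $\varphi'\gamma=O(x^{2\nu})$. Define $\sigma$ by $2xb+B^\top\sigma=0$. Using (3) and (5),
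$$\begin{aligned}
L(x^2+\sigma^\top v)&=2x\gamma-\sigma^\top\varphi'\gamma+\dot x\,\sigma'^\top v+o(|v|^2)=2ax^{2\nu}+o(E),\\
L(v^\top\Pi v)&=-|v|^2+o(E),\\
L(\alpha+\beta^\top v)&=O\big(|x|^{\nu+1+\mu}+|x|^{\nu+1}|v|\big)+o(|v|^2)=o(E).
\end{aligned}$$
Adding these gives (10). The quadratic part is read off from (9), and it is positive definite. ∎

**Theorem 2.** Every $f\in\mathcal F_{n,d}$ has a polynomial LF of the form (1), with $Q=P$, of degree at most $(\mu+3)/2\le(d^n+3)/2$.

*Proof.* The function $x^2+\sigma^\top v+v^\top Pv$ has the form (1) with
$$J=x^2-\sigma^\top\varphi+\varphi^\top P\varphi,\qquad H=\sigma-2P\varphi.$$
Replace $J$ and $H$ by their Taylor polynomials $\hat J$ and $\hat H$ of degrees $\nu+1$ and $\nu$. The result has degree at most $\nu+1$. It has the form (9) with $\beta=\hat H-H$ and $\alpha=\hat J-J+\varphi^\top\beta$. Now apply Lems. 3 and 1. ∎

*b) Lower bounds.* For $n\ge3$ and $d\ge2$ consider the ODE
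$$\dot x=\begin{cases}-y_m^d,&d\text{ odd},\\-xy_m^{d-1},&d\text{ even},\end{cases}\qquad
\begin{aligned}\dot y_1&=-y_1+xy_1+x^d,\\ \dot y_i&=-y_i+y_{i-1}^d\quad(2\le i\le m).\end{aligned}\tag{11}$$
Here $\varphi_1=x^d/(1-x)$, $\operatorname{ord}y_i=d^i$ and $a=-1$. Moreover $\mu=d^n$ for odd $d$, and $\mu=(d-1)d^{n-1}+1$ for even $d$. In both cases $\mu$ is odd, so (11) belongs to $\mathcal F_{n,d}$. We also have
$$d^n/4\le\nu\le d^n,\qquad \nu>d(d-1)\ge d.\tag{12}$$

A LF can decrease only very slowly along the curve $c$. The next lemma turns this into a constraint on its gradient. Let $m'=m$ if $d\ge3$, and $m'=m-1$ if $d=2$.

**Lemma 4.** If $f\in\mathcal F_{n,d}$ and $V$ is a polynomial weak LF, then $\operatorname{ord}\nabla(LV)\ge\nu$. For the ODE (11), moreover, $\operatorname{ord}V_{y_i}\ge\nu$ for $1\le i\le m'$.

*Proof.* The polynomial $p=-LV$ is nonnegative near the origin and $\nabla p(0)=0$. Let $K>0$ bound its Hessian on a ball. On a smaller ball,
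$$0\le p\big(z-\nabla p(z)/K\big)\le p(z)-|\nabla p(z)|^2/(2K).$$
Along $c$ we have $p=-V_x\gamma=O(x^{2\nu})$, because $\nabla V(0)=0$. Hence $\operatorname{ord}\nabla p\ge\nu$.

Now $\nabla(LV)=Df^\top\nabla V+\nabla^2V\,f$ and $\operatorname{ord}f=\mu\ge\nu$. So $Df^\top\nabla V$ has order at least $\nu$. For (11), its $y$-components are
$$-\theta_iV_{y_i}+d\,y_i^{d-1}V_{y_{i+1}}\quad(i<m),\qquad -V_{y_m}+g_{y_m}V_x,$$
where $\theta_1=1-x$ and $\theta_i=1$ otherwise. There are three cases.

- If $d$ is odd, then $\operatorname{ord}(g_{y_m}V_x)\ge(d-1)d^m+1\ge\nu$.
- If $d\ge4$ is even, then $\operatorname{ord}(g_{y_m}V_x)\ge(d-2)d^m+2\ge\nu$.
- If $d=2$, then $\operatorname{ord}(y_{m-1}V_{y_m})\ge2^{m-1}+1=\nu$.

In each case $\operatorname{ord}V_{y_{m'}}\ge\nu$. Downward induction on $i$ completes the proof. ∎

**Theorem 3 (Degree lower bounds).** Let $n\ge3$ and $d\ge2$, and let $V$ be a polynomial weak LF of degree $D$ for the ODE (11).

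1. We have $D\ge d+1$.
2. If $V$ has the form (1), then $D\ge\nu$. Thus $D\ge(d^n+1)/2$ for odd $d$, and $D\ge(d-1)d^{n-1}/2+1$ for even $d$.
3. Suppose $V=J(\xi)+\zeta^\top H(\xi)+\zeta^\top Q\zeta$ in some linear coordinates $(\xi,\zeta)\in\mathbb R^k\times\mathbb R^{n-k}$. Then, with $s=n/(k+2)$,
$$D\ge\frac{d^s/6-1}{sd}.$$

*Proof.* *Part 1.* Suppose $D\le d$. All exponents in $V_{y_1}$ are then at most $d-1$. By uniqueness of base $d$ expansions, its monomials have distinct orders, so their leading terms cannot cancel along $c$. Since $V$ is positive on the $y_1$-axis, $V_{y_1}$ contains a monomial $y_1^j$ with $j\le d-1$. Hence $\operatorname{ord}V_{y_1}\le d(d-1)<\nu$, contradicting Lem. 4.

*Part 2.* Take $Q$ symmetric. Positivity of $V(0,y)$ gives $H(0)=0$ and $Q\succ0$. If $d=2$, then $\operatorname{ord}y_m=2^m\ge\nu$. In all cases Lem. 4 therefore gives
$$H_i(x)+2\sum_{j\le m'}Q_{ij}\varphi_j(x)=O(|x|^\nu)\qquad(i\le m').$$
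The leading $m'\times m'$ block of $Q$ is invertible. So $\varphi_1$ agrees modulo $x^\nu$ with a constant linear combination of the $H_i$. By (12), the coefficient of $x^{\nu-1}$ in $\varphi_1=x^d/(1-x)$ is $1$. Thus some $H_i$ has degree at least $\nu-1$, and $D\ge\nu$.

*Part 3.* The assumed form says exactly that second derivatives of $V$ along vectors of the subspace $\{\xi=0\}$ are constant. This remains true on its intersection $U$ with the span of the first $m'$ of the $y$-axes, and $U$ has codimension at most $k+2$. Choose linear coordinates $(\xi',\zeta')$ with $U=\{\xi'=0\}$. Then
$$V=J'(\xi')+\zeta'^\top H'(\xi')+\zeta'^\top Q'\zeta',$$
with $Q'\succ0$ as in Part 2.

By Lem. 4, $V_{\zeta'}=H'(\xi')+2Q'\zeta'$ has order at least $\nu$. Hence, along $c$ and modulo $x^\nu$, every coordinate of $z$ equals a polynomial of degree at most $D$ in $\xi'$. This is also true, trivially, if $U=\{0\}$.

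By base $d$ expansion, every integer in $[0,\nu)$ is the order of a monomial in $z$ of degree at most $nd$. So polynomials of degree at most $ndD$ in $\xi'$, restricted to $c$, span $\mathbb R[[x]]/(x^\nu)$. Counting dimensions,
$$\frac{d^n}{4}\le\nu\le\binom{ndD+k+2}{k+2}\le\big(3(1+sdD)\big)^{k+2}.$$
Taking roots and using $4^{1/(k+2)}\le2$ gives the claim. ∎

For fixed $d$, Part 3 shows that the degree stays bounded as $n\to\infty$ only if the number $k$ of non-quadratic variables grows linearly with $n$.

## VI. The Degree of SOS Certificates of Local Stability

We say that a polynomial $p$ is *certified in degree $D$* if, for some $R>0$,
$$p=s_0+(R^2-|z|^2)s_1,\qquad s_0,s_1\text{ SOS},\quad\deg s_0\le D,\quad\deg s_1\le D-2.\tag{13}$$
The same then holds for every smaller $R$. A LF is *SOS-certified in degree $D$* if both $-LV$ and $V-\varepsilon|z|^2$, for some $\varepsilon>0$, are certified in degree $D$. These are the constraints used in [1], except that positivity of $V$ is also imposed only on the ball.

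In this section $C$ denotes absolute constants. We use Lems. 5 and 6 from the Appendix.

**Proposition 2.** Let $f\in\mathcal F_{n,d}$. Every polynomial $V$ satisfying the hypotheses of Lem. 3 is SOS-certified in degree at most $C(\deg V+nd)$.

*Proof.* For small $\varepsilon$ we have $V-\varepsilon|z|^2=z^\top M_0(z)z$ with $M_0(0)\succ0$, so Lem. 6 applies. It remains to certify $p=-LV$.

By Lem. 5(i), applied to $g$, there is a polynomial $q$ of order $\nu<\mu$ and degree at most $n(d-1)$. Let $e=(q,F)$. Then $e=T(z)(x^\nu,v)$, where $T$ is analytic, block triangular and invertible at the origin. By (10), $p\ge\delta|e|^2$ near the origin for some $\delta>0$, and $\operatorname{ord}p=2\nu$.

Let $h$ be given by Lem. 5(ii) for this $q$, so that $h(0)=1$. Write
$$hp=\ell^\top e=\ell_0q+\tilde\ell^\top F.$$
Restricting to $c$ gives $\operatorname{ord}\ell_0=\nu$. Differentiating in $y$ and then restricting to $c$ gives $F_y^\top\tilde\ell=(hp-\ell_0q)_y$. The right side has order at least $\nu$ by Lem. 4. Hence $\operatorname{ord}\ell\ge\nu$, and in particular $\ell(0)=0$.

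Applying Lem. 5(ii) to each component of $\ell$, we obtain $h^2p=e^\top Me$ for a symmetric polynomial matrix $M$. The vector $(x^\nu,v)$ takes all small values in a closed half space. The bound $p\ge\delta|e|^2$ therefore implies $M(0)\succ0$.

We now remove the factor $h^2$. The polynomial $\chi=1-h^2$ has order at least $\nu$, so $h\chi=\lambda^\top e$ for a polynomial vector $\lambda$. For every $\tau>0$,
$$p=e^\top Me+\chi p+\tau\big(h^2\chi^2-(\lambda^\top e)^2\big)+\tau^{-1}\big(h^2p^2-(\ell^\top e)^2\big),$$
since both brackets vanish identically. The right side is a quadratic form in $(e,\chi,p)$ with a polynomial matrix. At the origin this matrix is block diagonal, with blocks
$$M(0)-\tau\lambda(0)\lambda(0)^\top\qquad\text{and}\qquad\begin{bmatrix}\tau&1/2\\1/2&1/\tau\end{bmatrix}.$$
Both are positive definite for small $\tau$. By Lem. 5, every polynomial involved has degree at most $C(\deg V+nd)$. Lem. 6 completes the proof. ∎

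**Theorem 4 (SOS degree is linear in the dimension).** Every $f\in\mathcal F_{n,d}$ has a LF that is SOS-certified in degree at most $Cnd$. Conversely, for $d\ge3$ there is $f\in\mathcal F_{n,d}$ with the following property: if $V$ is a weak LF and both $V$ and $-LV$ are certified in degree $D$, then $D\ge(n-1)(d-2)/3$.

*Proof.* By Lem. 5(i), applied to $g$, there is a polynomial vector $S$ of degree at most $n(d-1)$ such that $F_y^\top S=\sigma+O(|x|^\mu)$ along $c$. Let
$$V=x^2+S^\top F+F^\top P'F.$$
Along $c$ we have $V=x^2$ and $V_y=\sigma+O(|x|^\mu)$, where $\mu\ge\nu+1$. Taylor expansion in $v$ puts $V$ in the form (9) with $\alpha=0$. Since $A$ is invertible, the constant symmetric matrix $P'$ can be chosen so that $\Pi(0)=P$. Lem. 3 and Prop. 2 now give the upper bound.

For the lower bound, let $b\ge3$ be the odd member of $\{d-1,d\}$, and put $\kappa=(b^m+1)/2$. With $y_0=x$, consider
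$$\dot x=-x^2y_m,\qquad\dot y_i=-y_i+y_{i-1}^b-b^ixy_my_i\quad(1\le i\le m).\tag{14}$$
The curve $y_i=x^{b^i}$ is a center manifold, and on it $\dot x=-x^{2\kappa+1}$. So (14) belongs to $\mathcal F_{n,d}$.

On this curve $V$ vanishes to some even order $2r>0$, and $-LV$ vanishes to order $2(r+\kappa)$. All summands in (13) are nonnegative near the origin, so their leading terms cannot cancel. Thus each of $r$ and $r+\kappa$ is the order, on this curve, of a polynomial of degree at most $D/2$. Each is therefore a sum of at most $D/2$ powers of $b$. Subtracting,
$$\kappa=\sum_{i=0}^mk_ib^i,\qquad k_i\in\mathbb Z,\qquad\sum_i|k_i|\le D.$$

For $1\le j\le m$ we have $\kappa\equiv(b^j+1)/2\pmod{b^j}$. It follows that
$$\sum_{i<j}|k_i|b^i\ge\frac{b^j-1}{2}\ge\frac{b^j}{3}.$$
Dividing by $b^j$ and summing over $j$ gives $D/(b-1)\ge m/3$. ∎

Jones and Peet [1] ask when a partially quadratic LF can be taken to be SOS. For polynomial ODEs with one center variable, stability alone suffices.

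**Corollary 1.** Every $f\in\mathcal F_{n,d}$ has a polynomial LF of the form (1) such that $V-\varepsilon|z|^2$ is SOS for some $\varepsilon>0$, and $-LV$ is certified in degree at most $Cd^n$.

*Proof.* Take $V$ from the proof of Thm. 2, and $0<\varepsilon<1$ with $P-\varepsilon I\succ0$. Completing the square in $y$ writes $V-\varepsilon|z|^2$ as an SOS polynomial plus a univariate polynomial $(1-\varepsilon)x^2+O(|x|^3)$ of degree at most $2\nu$. Adding $Kx^{2\nu+2}$ with $K$ large makes the univariate part nonnegative on $\mathbb R$, hence SOS. The function $V+Kx^{2\nu+2}$ still satisfies the hypotheses of Lem. 3, so Prop. 2 applies. ∎

## VII. An Example of the Separation

For some ODEs the gap between the two SOS searches is wider than the worst-case bounds suggest.

**Example 1 (A quadratic cascade).** Take the ODE (11) with $d=2$ and any $n\ge3$, and let
$$V=x^2(1+2F_m)+|F|^2,\qquad q=xy_{m-1}.$$
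Using $g=xF_m-y_{m-1}q$ and $LF_m=-F_m+2y_{m-1}F_{m-1}$, we find
$$\begin{aligned}
LV={}&-2(1+2F_m)q^2+4x^2F_m^2+4xqF_{m-1}\\
&+2F^\top F_yF+2(2x+y_1)F_1(xF_m-y_{m-1}q).
\end{aligned}$$
Thus $-LV=e^\top Me$ with $e=(q,F)$, $\deg e=2$, $\deg M\le2$ and $M(0)=2I$. The origin is an isolated zero of $e$, and the quadratic part of $V$ is $|z|^2$.

By Lem. 6, this quartic $V$ is a LF that is SOS-certified in degree $6$, in every dimension. By Thm. 3, a polynomial LF of the form (1) needs degree at least $2^{n-2}+1$. For $n=12$, the unrestricted certificate uses Gram matrices of size at most $\binom{15}{3}=455$, while no partially quadratic LF of degree below $1025$ exists.

## VIII. Conclusion

For polynomial ODEs with one center variable and otherwise stable linearization, local asymptotic stability is always certified by an explicit LF whose degree is linear in $d$ and independent of $n$. In the worst case, requiring an SOS proof makes the degree linear in $n$ (for $d\ge3$), and requiring partial quadraticity makes it exponential. The form (1) remains economical when $\mu$ is small, by Thm. 2.

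All of these results are local, and we give no lower bound on the radius of the certified ball. The optimal unrestricted degree, which lies between $d+1$ and $4d-1$, remains to be determined.

## Appendix

**Lemma 5.** Let $f\in\mathcal F_{n,d}$, and let $q$ be a polynomial of finite order $\kappa\ge1$. Put $e=(q,F)$ and $N=\deg q-1+m(d-1)$.

(i) Each of $0,\dots,\kappa-1$ is the order of a polynomial of degree at most $N$. Hence every power series in $x$ agrees modulo $x^\kappa$ with the restriction to $c$ of such a polynomial.

(ii) There is a polynomial $h$ with $\deg h\le2N$ and $\operatorname{ord}(1-h)\ge\kappa$ that has the following property. For every polynomial $p$ with $\operatorname{ord}p\ge\kappa$, there is a polynomial vector $\ell$ with $hp=\ell^\top e$ and $\deg\ell\le\deg p+2N$.

*Proof.* Define
$$\Theta(z,t)=\int_0^1De\big(c(t)+\theta(z-c(t))\big)\,d\theta,\qquad\Delta=\det\Theta=\sum_{j\ge0}\Delta_j(z)t^j.$$
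Both $\Delta$ and the adjugate $\operatorname{adj}\Theta$ are polynomial in $z$ of degree at most $N$, with coefficients analytic in $t$. Since $\Theta\,(z-c(t))=e(z)-e(c(t))$,
$$\Delta\,(z-c(t))=\operatorname{adj}\Theta\,\big(e(z)-e(c(t))\big).\tag{15}$$

Put $z=c(s)$ and take the first component. As $F$ vanishes on $c$,
$$\Delta(c(s),t)=(\operatorname{adj}\Theta)_{11}\,\frac{q(c(s))-q(c(t))}{s-t}.$$
The first factor equals $\det A\ne0$ at $s=t=0$. So the lowest homogeneous part of $\Delta(c(s),t)$ is a nonzero multiple of $\sum_{i+j=\kappa-1}s^it^j$. Therefore $\operatorname{ord}\Delta_j=\kappa-1-j$ for $j<\kappa$, which proves (i).

For (ii), write $p(z)-p(c(t))=\pi(z,t)^\top(z-c(t))$ by the same integral formula. Both $p(c(t))$ and $e(c(t))$ vanish modulo $t^\kappa$, so (15) gives
$$\Delta\,p(z)\equiv\pi^\top\operatorname{adj}\Theta\;e(z)\pmod{t^\kappa}.$$
Comparing coefficients of $t^{\kappa-1}$ yields $\Delta_{\kappa-1}p=\hat\ell^\top e$ with $\deg\hat\ell\le\deg p+N$. Since $\operatorname{ord}\Delta_{\kappa-1}=0$, part (i) supplies $h_0$ of degree at most $N$ with $\operatorname{ord}(1-h_0\Delta_{\kappa-1})\ge\kappa$. Take $h=h_0\Delta_{\kappa-1}$ and $\ell=h_0\hat\ell$. ∎

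**Lemma 6.** Let $e$ be a polynomial vector, and let $M$ be a symmetric polynomial matrix with $M(0)\succ0$ and $\deg M\le2s$, where $s\ge1$ is an integer. Then $e^\top Me$ is certified in degree $2\deg e+2s$.

*Proof.* Let $Z$ list the monomials of degrees $1,\dots,s$. We can write $e^\top Me$ as a quadratic form in $(e,Z\otimes e)$ with a constant symmetric matrix $G$ whose upper left block is $M(0)$. By a Schur complement, $G+\operatorname{diag}(-\delta I,KI)\succ0$ for small $\delta>0$ and large $K$. Thus $e^\top Me$ is an SOS polynomial plus $(\delta-K|Z|^2)|e|^2$. Now
$$\delta-K|Z|^2=\Big(\delta-K\sum_{j=1}^sR^{2j}\Big)+K\Big(\sum_{j=1}^s|z|^{2j}-|Z|^2\Big)+K\sum_{j=1}^s\big(R^{2j}-|z|^{2j}\big).$$
The first term is positive for small $R$. The second is SOS by the multinomial theorem. The third is $R^2-|z|^2$ times an SOS polynomial of degree $2s-2$. ∎

**Theorem 5 (Center manifold and reduction theorems [15]).** Let $f$ be smooth, with $f(0)=0$ and $Df(0)=\operatorname{diag}(A_1,A_2)$ in coordinates $(x,y)$. Suppose the eigenvalues of $A_1$ have zero real part and those of $A_2$ have negative real part. For every finite $r\ge2$ there is a locally invariant $C^r$ graph $y=\eta(x)$ with $\eta(0)=0$ and $D\eta(0)=0$. For any such graph, the origin is locally asymptotically stable if and only if it is locally asymptotically stable for the ODE restricted to the graph.
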